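\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of Global Convergence of Grassmannian Gradient Descent
for Subspace Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating a subspace from a data stream is a non-convex problem on which
simple gradient methods work well. For one such method, GROUSE, Zhang and
Balzano proved that fully sampled noiseless data and a greedy step size give
convergence to the true $d$-dimensional subspace of $\R^n$ from almost every
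starting point. We give a short proof of their theorem. When the estimate is
written as the graph of a matrix over the true subspace, each iteration
multiplies that matrix by an orthogonal projection that does not depend on the
estimate. Its second moment therefore contracts by exactly $1-1/d$, and the
theorem follows from the inequalities of Jensen and Markov. The argument also
makes the dependence on the initial similarity logarithmic. From a random
start, order $d\log n$ iterations suffice for any fixed accuracy and confidence,
and the rate conjectured by Zhang and Balzano follows with its stated constants.
\end{abstract}

\section{Introduction}

Many high-dimensional signals lie in a subspace of low dimension. When the
signals arrive one at a time and cannot be stored, it is natural to keep a basis
for an estimate of that subspace and to correct it after each observation.
GROUSE \cite{balzano2010online} makes the correction by a gradient step on the
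Grassmannian. Its objective is non-convex and has stationary points other than
the true subspace, so general descent arguments do not show that it finds the
right one.

The main theorem of Zhang and Balzano \cite[Theorem 4]{zhang2022convergence}
shows that it does, when the data are fully sampled and noiseless. They measure
progress by a similarity $\zeta_t\in[0,1]$ that equals one at the true
subspace. They prove that if $\zeta_0>0$, then $\zeta_K\ge\zeta^*$ with
probability at least $1-\rho$ whenever
\begin{equation}
K\ge\left(\frac{d}{\zeta_0}+1\right)\log\frac{1}{\rho(1-\zeta^*)}\;.
\label{eq:zb}
\end{equation}
For a random start $1/\zeta_0$ is typically at least of order $(n/d)^d$, and
they conjecture a bound that grows only like $d^2\log n$
\cite[Conjecture 1]{zhang2022convergence}.

We give a simpler proof of this theorem. It rests on one fact: in a standard
coordinate chart of the Grassmannian, the iteration is \emph{linear}, and is in
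fact the randomized Kaczmarz iteration. The proof covers the whole parameter
range of \eqref{eq:zb}, needs less from the data, and invokes no lemma of
\cite{zhang2022convergence}. One further Gaussian computation proves the
conjecture. The separate one-step estimates that \cite{zhang2022convergence}
gives for undersampled data are not considered here.

Section \ref{sec:setting} recalls the algorithm and discusses earlier work.
Section \ref{sec:prelim} introduces the coordinates, and Section
\ref{sec:full} states the results. The convergence theorem is proved in
Sections \ref{app:prelim} and \ref{app:full}, and the conjecture in Section
\ref{app:random}.

\section{Problem Setting}
\label{sec:setting}

Let $0<d<n$, and let $\bar U\in\R^{n\times d}$ be an unknown matrix with
orthonormal columns. We observe vectors $v_t=\bar Us_t$, $t=0,1,\dots$, with
random coefficients $s_t\in\R^d$. The aim is to recover the column space of
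$\bar U$ by minimizing $\sum_t\min_w\|Uw-v_t\|^2$ over matrices
$U\in\R^{n\times d}$ with orthonormal columns, using one term of the sum at a
time.

\subsection{Algorithm}

Given the estimate $U_t$ and the observation $v_t$, GROUSE computes the weights
$w_t=U_t^Tv_t$, the projection $p_t=U_tw_t$ and the residual $r_t=v_t-p_t$. It
then rotates the direction of $p_t$ towards $r_t$ through an angle $\theta_t$.
The greedy step size of \cite{zhang2022convergence} is
$\theta_t=\arctan(\|r_t\|/\|p_t\|)$, which carries the direction of $p_t$ to
that of $v_t$. With fully sampled data, Algorithm 1 of
\cite{zhang2022convergence} is therefore
\begin{equation}
U_{t+1}=U_t+\left(\frac{v_t}{\|v_t\|}-\frac{p_t}{\|p_t\|}\right)
\frac{w_t^T}{\|w_t\|}\;.
\label{eq:update}
\end{equation}
This is defined when $w_t\ne0$, which Lemma \ref{lem:linear} will guarantee.
Since $\|p_t\|=\|w_t\|$, the update says that
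\begin{equation}
U_{t+1}\frac{w_t}{\|w_t\|}=\frac{v_t}{\|v_t\|}\;,
\qquad\qquad
U_{t+1}b=U_tb\quad\text{for all } b\perp w_t\;.
\label{eq:action}
\end{equation}
For such $b$ we have $v_t^TU_tb=w_t^Tb=0$, so $U_{t+1}$ again has orthonormal
columns.

\subsection{Related Work}

GROUSE is due to Balzano, Nowak and Recht \cite{balzano2010online}. Balzano and
Wright \cite{balzano2015local} proved local linear convergence, and the reading
\eqref{eq:action} of the update as the replacement of a single direction
appears in their analysis. Zhang and Balzano first studied global convergence
in \cite{zhang2016global}, by an argument in two phases with two metrics. We
follow the 2022 revision of their later paper \cite{zhang2022convergence}. Its
Conjecture 1 had been stated as Theorem 5 in an earlier version.

The proof of \eqref{eq:zb} in \cite{zhang2022convergence} tracks the scalar
$\zeta_t$. A rank-one determinant formula gives $\zeta_{t+1}/\zeta_t$. The CS
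decomposition, an isotropy identity and an inequality between sums and products
then bound the mean of this ratio. The resulting contraction factor for
$1-\zeta_t$ is $1-\zeta_t/d$. It depends on the iterate, and monotonicity is
used to replace it by $1-\zeta_0/d$, which is the source of the factor
$1/\zeta_0$. From that proof we keep only the isotropy identity and the final
use of Markov's inequality. Our contraction factor is a constant, and the
contraction is an equality.

Balzano \cite{balzano2022equivalence} showed that a GROUSE step coincides with
a step of Oja's algorithm when the step sizes are matched. This transfers
global guarantees for Oja's algorithm, such as those of Allen-Zhu and Li
\cite{allenzhu2017first}, to GROUSE. Those guarantees allow noise, have much
longer proofs, and prescribe finite Oja step sizes $\eta$, whereas
\eqref{eq:update} is the limit $\eta\to\infty$.

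The tangent matrix that we use as a coordinate is a familiar tool for Oja's
algorithm; see Liang et al.\ \cite{liang2017nearly}. The closest work to ours
is that of Xu and Li \cite{xu2026inference}. They note that for data of rank
exactly $d$, the tangent matrix of Oja's iterate satisfies
$X_{t+1}=X_t(\I_d+\eta s_ts_t^T)^{-1}$. Lemma \ref{lem:linear} below is the
limiting form of their identity, and we prove it directly. Their geometric
convergence theorem assumes sub-Gaussian data and a small step size, and is
proved through a truncated process. It does not cover \eqref{eq:update}.
Finally, once the iteration is a product of random projections, the computation
in Lemma \ref{lem:moment} is the isotropic case of the one that Strohmer and
Vershynin \cite{strohmer2009randomized} used for the randomized Kaczmarz
method. What we add is that these ideas, together with the convexity of the
reciprocal determinant, give both the theorem and the conjecture of
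\cite{zhang2022convergence}.

\paragraph{Notation}
We write $R(M)$ for the column space of $M$, $\I_d$ for the $d\times d$
identity, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the
Frobenius norm. The matrix $P_t=s_ts_t^T/\|s_t\|^2$ is the orthogonal
projection of $\R^d$ onto the line through $s_t$. Logarithms are natural.

\section{Preliminaries}
\label{sec:prelim}

We use the convergence metric of \cite{zhang2022convergence}, and express it
through a matrix whose evolution is easier to follow.

\begin{definition}[Determinant similarity and tangent matrix]
The determinant similarity of $R(U_t)$ and $R(\bar U)$ is
$\zeta_t=\det(\bar U^TU_t)^2\in[0,1]$. When $\zeta_t>0$, the tangent matrix
$X_t\in\R^{n\times d}$ is defined by
\begin{equation}
U_t(\bar U^TU_t)^{-1}=\bar U+X_t\;.
\label{eq:chart}
\end{equation}
\end{definition}

Multiplying \eqref{eq:chart} by $\bar U^T$ shows that $\bar U^TX_t=0$. Thus
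$R(U_t)$ is the graph of the map $\bar Ua\mapsto X_ta$ from the true subspace
to its orthogonal complement. The singular values of $X_t$ are the tangents of
the principal angles between the two subspaces, which explains the name. We
need only the following identity, proved in Section \ref{app:prelim}.

\begin{lemma}
\label{lem:zeta}
If $\zeta_t>0$, then $\zeta_t=1/\det(\I_n+X_tX_t^T)$.
\end{lemma}

\begin{assumption}
\label{as:data}
The vectors $s_0,s_1,\dots$ are independent of each other and of $U_0$, are
almost surely nonzero, and satisfy $\E[P_t]=\I_d/d$.
\end{assumption}

This includes the model of \cite{zhang2022convergence}, in which each $s_t$ is
a fresh draw from a continuous distribution with i.i.d.\ symmetric entries of
unit variance. In that model, changing the sign of one entry of $s_t$ shows
that $\E[P_t]$ is diagonal. Permuting the entries shows that the diagonal is
constant, and the trace is one.

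\section{Fully Sampled Data}
\label{sec:full}

We begin with a deterministic description of one iteration.

\begin{lemma}[Linearity of the update]
\label{lem:linear}
If $\zeta_t>0$ and $s_t\ne0$, then $w_t\neq0$, $\zeta_{t+1}>0$, and
\[
X_{t+1}=X_t(\I_d-P_t)\;.
\]
\end{lemma}

In words, the observation erases the error in the direction $s_t$ and leaves it
unchanged in the directions orthogonal to $s_t$. Each row of $X_t$ takes a
Kaczmarz step for the equation $s_t^Tz=0$. The projection does not involve the
current estimate, so expectations can be computed exactly.

\begin{lemma}[Expected contraction]
\label{lem:moment}
Under Assumption \ref{as:data}, for any fixed $U_0$ with $\zeta_0>0$,
\[
\E\left[X_KX_K^T\right]=\left(1-\frac1d\right)^KX_0X_0^T\;.
\]
\end{lemma}

The rate is the same far from the true subspace as near it. Translating back to
$\zeta_K$ gives the main result.

\begin{theorem}[Convergence of GROUSE]
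\label{thm:main}
Let Assumption \ref{as:data} hold, and fix $U_0$ with $\zeta_0>0$. Then
\begin{equation}
\E[\zeta_K]\ge\frac{\zeta_0}{\zeta_0+(1-1/d)^K(1-\zeta_0)}
\label{eq:logistic}
\end{equation}
for every $K$, and $\zeta_K\to1$ almost surely. For $\rho,\zeta^*\in(0,1)$ we
have $\Prob(\zeta_K\ge\zeta^*)\ge1-\rho$ whenever
\[
\text{\rm(a)}\quad K\ge\frac{d}{\zeta_0}\log\frac{1}{\rho(1-\zeta^*)}
\qquad\text{or}\qquad
\text{\rm(b)}\quad K\ge d\log\frac{1}{\zeta_0\,\rho(1-\zeta^*)}\;.
\]
\end{theorem}

Condition \eqref{eq:zb} implies (a), so this contains
\cite[Theorem 4]{zhang2022convergence}. The remaining parameter values allowed
there need no proof: for $\rho\ge1$ the conclusion is trivial, and for
$\zeta^*=1$ no finite $K$ satisfies \eqref{eq:zb}. Condition (b) shows that a
poor start costs only an additive $d\log(1/\zeta_0)$ iterations. For a random
start, we do better still by applying Lemma \ref{lem:moment} directly.

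\begin{theorem}[Convergence from a random initialization]
\label{thm:random}
Let Assumption \ref{as:data} hold, and let $U_0$ be an orthonormal basis for
the range of an $n\times d$ matrix with i.i.d.\ standard normal entries. For
$\rho,\zeta^*\in(0,1)$ we have $\Prob(\zeta_K\ge\zeta^*)\ge1-\rho$ whenever
\[
K\ge d\log\frac{n^3}{2\rho^2(1-\zeta^*)}\;.
\]
\end{theorem}

The conjectured bound involves a constant $C$, which
\cite{zhang2022convergence} introduces through $\E[\zeta_0]=C(d/(ne))^d$ and
describes as approximately one. The range of $C$ allowed below contains that
exact value, as well as every $C\in(0,e]$.

\begin{corollary}[The conjecture of Zhang and Balzano]
\label{cor:conj}
In the setting of Theorem \ref{thm:random}, let $0<C\le(ne/d)^d/n$ and
\[
\tau_0=1+\frac{\log\frac{1-\rho/2}{C}+d\log(e/d)}{d\log n}\;.
\]
Then $\Prob(\zeta_K\ge\zeta^*)\ge1-2\rho$ whenever
\[
K\ge K_1+K_2=\left(\frac{2d^2}{\rho}+1\right)\tau_0\log n
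+2d\log\frac{1}{2\rho(1-\zeta^*)}\;.
\]
\end{corollary}

\section{Conclusion}

With fully sampled noiseless data and the greedy step size, GROUSE is the
randomized Kaczmarz method applied to the tangent matrix. Global convergence
then reduces to a second moment identity, which also gives an iteration count
of order $d\log n$ from a random start. The linearity depends on the inserted
direction $v_t$ lying in the true subspace. With undersampled data the
algorithm inserts only an approximation of $v_t$, so Lemma \ref{lem:linear} no
longer applies and a global analysis would need a further idea.

\appendix
\section{Supplementary material}

\subsection{Preliminaries}
\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:zeta}]
Let $M=\bar U^TU_t$. Since $\bar U^TX_t=0$, the Gram matrices of the two sides
of \eqref{eq:chart} give $M^{-T}M^{-1}=\I_d+X_t^TX_t$. Take determinants, and
recall that $X_t^TX_t$ and $X_tX_t^T$ have the same nonzero eigenvalues.
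\end{proof}

\subsection{Proofs for Fully Sampled Data}
\label{app:full}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
The matrix $M=\bar U^TU_t$ is invertible, so $w_t=M^Ts_t\ne0$. Put
$B=\bar U+X_t(\I_d-P_t)$. If $a\perp s_t$, then $M^{-1}a\perp w_t$, so
\eqref{eq:chart} and \eqref{eq:action} give
\[
Ba=(\bar U+X_t)a=U_tM^{-1}a=U_{t+1}M^{-1}a\;.
\]
Also $Bs_t=v_t$, which lies in $R(U_{t+1})$ by \eqref{eq:action}. Hence
$B=U_{t+1}N$ for some $d\times d$ matrix $N$. Multiplying by $\bar U^T$ gives
$\I_d=(\bar U^TU_{t+1})N$. Therefore $\zeta_{t+1}>0$ and
$B=U_{t+1}(\bar U^TU_{t+1})^{-1}=\bar U+X_{t+1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Since $\I_d-P_t$ is an orthogonal projection, Lemma \ref{lem:linear} gives
$X_{t+1}X_{t+1}^T=X_t(\I_d-P_t)X_t^T$. The middle factor is independent of
$X_t$ and has mean $(1-1/d)\I_d$. Take expectations and iterate.
\end{proof}

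\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $q=(1-1/d)^K\le e^{-K/d}$ and $x=1/\zeta_0-1$. The function
$H\mapsto1/\det(\I_n+H)$ is convex on positive semidefinite matrices, because
it equals $\E\exp\left(-\frac12g^THg-\frac12h^THh\right)$ for independent
standard normal vectors $g,h\in\R^n$. By Lemmas \ref{lem:zeta} and
\ref{lem:moment} and Jensen's inequality,
\[
\E[\zeta_K]\ge\frac{1}{\det(\I_n+qX_0X_0^T)}\ge\frac{1}{1+qx}\;.
\]
For the second step, note that the determinant is a polynomial in $q$ with
nonnegative coefficients, constant term $1$ and value $1+x$ at $q=1$, and that
$q^j\le q$ for $j\ge1$. This proves \eqref{eq:logistic}. It follows that
$\sum_K\E[1-\zeta_K]\le dx<\infty$, so $\zeta_K\to1$ almost surely.

Now let $\delta=\rho(1-\zeta^*)$. By Markov's inequality,
\[
\Prob(\zeta_K<\zeta^*)\le\frac{1}{1-\zeta^*}\cdot\frac{qx}{1+qx}\;,
\]
and this is at most $\rho$ provided $qx(1-\delta)\le\delta$. Under (a) this
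holds because $q\le\delta^{1+x}$ and
$x(1-\delta)\le x\log(1/\delta)\le\delta^{-x}$. Under (b) it holds because
$q\le\zeta_0\delta$ and $\zeta_0x\le1$.
\end{proof}

\subsection{Proofs for Random Initialization}
\label{app:random}

Nothing in this section is needed for Theorem \ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:random}]
Let $G$ be the Gaussian matrix, and let $\bar U_\perp$ be an orthonormal basis
of $R(\bar U)^\perp$. Then $G_1=\bar U^TG$ and $G_2=\bar U_\perp^TG$ are
independent standard Gaussian matrices of sizes $d\times d$ and
$(n-d)\times d$. Almost surely $G_1$ is invertible, so $\zeta_0>0$. The left
side of \eqref{eq:chart} does not depend on the choice of basis of $R(U_t)$,
and hence $X_0=GG_1^{-1}-\bar U=\bar U_\perp G_2G_1^{-1}$. Put $q=(1-1/d)^K$.
Taking the trace in Lemma \ref{lem:moment} and averaging over $G_2$, we obtain
\[
\E\left[\|X_K\|_F^2\,\big|\,G_1\right]=q(n-d)\|G_1^{-1}\|_F^2
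=q(n-d)\sum_{i=1}^d\frac{1}{g_i^2}\;,
\]
where $g_i$ is the component of the $i$th column of $G_1$ along a unit normal
to the other columns. The last step is the negative second moment identity
\cite{tao2010random}: row $i$ of $G_1^{-1}$ is parallel to that normal and has
inner product one with column $i$, so its length is $1/|g_i|$. We choose the
normal as a function of the other columns, so each $g_i$ is standard normal.

Lemma \ref{lem:zeta} gives $\zeta_K\ge\exp(-\|X_K\|_F^2)\ge1-\|X_K\|_F^2$. Let
$\alpha=\sqrt{q(n-d)/(1-\zeta^*)}$. Markov's inequality, applied conditionally
on $G_1$, yields
\[
\Prob(\zeta_K<\zeta^*)
\le\E\min\left\{1,\sum_{i=1}^d\frac{\alpha^2}{g_i^2}\right\}
\le\sum_{i=1}^d\E\min\left\{1,\frac{\alpha^2}{g_i^2}\right\}
\le\frac{d}{\sqrt{2\pi}}\int_\R\min\left\{1,\frac{\alpha^2}{u^2}\right\}
\mathrm{d}u
=\frac{4d\alpha}{\sqrt{2\pi}}\;.
\]
Since $d^2(n-d)\le4n^3/27$ and $32/(27\pi)<1/2$, the square of the right side
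satisfies
\[
\frac{8d^2(n-d)\,q}{\pi(1-\zeta^*)}\le\frac{n^3e^{-K/d}}{2(1-\zeta^*)}
\le\rho^2\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conj}]
We may assume $\rho<1/2$, as otherwise the claim is trivial. By the definition
of $\tau_0$ and the bound on $C$,
\[
d\,\tau_0\log n=\log\frac{(1-\rho/2)(ne/d)^d}{C}\ge\log\frac{3n}{4}\;.
\]
Since $n\ge2$, the right side is positive and $(3n/4)^4\ge n^3/2$. Hence
$K_1\ge4d\log(3n/4)\ge d\log(n^3/2)$. Also
$K_2\ge d\log\frac{1}{(2\rho)^2(1-\zeta^*)}$. Adding the two bounds shows that
Theorem \ref{thm:random} applies with $2\rho$ in place of $\rho$.
\end{proof}

It remains to check that the range of $C$ contains the values mentioned before
the corollary. The quantity $(ne/d)^d$ increases with $d$ on $[1,n]$, so it is
at least $ne$, and every $C\in(0,e]$ is allowed. By the Cauchy--Binet formula
the squared $d\times d$ minors of $U_0$ sum to one, and by rotation invariance
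each has the law of $\zeta_0$. Thus $\E[\zeta_0]=1/\binom nd\le1/n$, and
$C=(ne/d)^d\,\E[\zeta_0]$ is allowed as well.

\end{document}
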